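# A Sharp Lower Bound on the Effective Feature Dimension of Concentrated Pure-State Quantum Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent random-matrix analyses of double descent in quantum kernel ridge regression (QKRR) assume that the encoded pure state is a $C$-Lipschitz function of a Gaussian vector. We show that this assumption bounds the width of the kernel spectrum from below. Let $\bar\rho$ be the mean state, $\Sigma$ the population covariance matrix, $p$ its rank, and $S$ the von Neumann entropy. For any number of qubits $n$ and any input dimension,
$$\log_2 p\ \ge\ S(\Sigma)\ \ge\ (2-\delta(C))\,S(\bar\rho).$$
Here $\delta(C)<1$ for every $C$, and $\delta(C)=(1+o(1))/\log_2(1/C)$ as $C\to0$, with an optimal leading constant. With $N$ samples, a variance peak requires a ridge $\lambda=O(1/N)$, and at such a ridge the concentration bound used by Kamisoyama, Nagano and Terashi needs $C\to0$. In this limit, the possible laws of the rescaled log-spectrum of $\Sigma$ are exactly the convolution squares of laws on $[0,1]$. We deduce the learning curve, away from its jumps, for an isotropic random teacher and $\lambda$ of order $1/N$. If $C\to0$ and $S(\bar\rho)=(1-o(1))n$, this model shows neither learning nor a variance peak before $N=4^{n-o(n)}$.

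## I. Introduction

A quantum kernel method encodes an input in an $n$-qubit state and fits a model that is linear in the density matrix. The states live in dimension $2^n$ and the features in dimension $4^n$. How much of the larger space the data occupy decides how many samples are needed and where the test risk peaks. We bound this quantity from below, using only the regularity assumption on which recent analyses of these models rest.

### A. Double Descent and Concentration in Classical Machine Learning

The risk of weakly regularized regression can peak when the sample size reaches the number of features [1]. For ridge regression, this peak is described by a *deterministic equivalent* (DE), a formula that involves only the population covariance and the target [2, 3]. Proofs of such formulas use concentration of the features. Louart and Couillet [4] give a convenient sufficient setting, which includes Lipschitz images of Gaussian vectors. For general real features, the Lipschitz constant can be made arbitrarily small by rescaling, without changing the shape of the spectrum.

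### B. Effective Dimension and Double Descent in Quantum Machine Learning

Kempkes *et al.* [5] showed that common encoding circuits are Lipschitz and used this to study ridgeless double descent. Kamisoyama, Nagano and Terashi [6] combined that observation with Ref. [4] to derive a test-risk DE for QKRR at each fixed ridge $\lambda>0$. They point out that its variance term vanishes in the limit. They ask for an extension to vanishing $\lambda$, and for an account of how the circuit shapes the spectrum. We address two resulting questions.

*Reach of the concentration argument:* Regression with features $x$ and ridge $\lambda$ is regression with features $x/\sqrt\lambda$ and ridge $1$. By the dependence on the Lipschitz constant recorded in Ref. [6], its tail bound then has an exponent of order $N\lambda/C^2$. A peak requires $N\lambda=O(1)$, so this exponent can diverge in the presence of a peak only if $C\to0$. Pure states have unit norm and cannot be rescaled. What does a small $C$ force on them?

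*Lower bounds on the dimension:* References [5, 6] bound the effective feature dimension $p$ from above, and Ref. [6] assumes that it grows exponentially. For comparison with known lower bounds, suppose that $\bar\rho$ is maximally mixed. The eigenvalue bound $\|\Sigma\|\le(\operatorname{Tr}\bar\rho^2)^{1/2}$ of Kübler, Buchholz and Schölkopf [7] spreads the spectrum over at least $2^{n/2}$ directions. The majorization theorem for separable states [8] improves this to $2^n$, and basis encoding shows that nothing more follows from $\bar\rho$ alone. The value $4^n$ is known for Haar-random states and 2-designs [9, 10], but there $\Sigma$ itself is prescribed. Other recent work relates encoding strength to conditioning [11] and uses spectral entropy as a diagnostic [12]. We know of no earlier bound that improves the exponent of $2^n$ using only the mean state and a Lipschitz constant.

### C. Our Contributions

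All results concern pure states that are $C$-Lipschitz functions of a standard Gaussian vector.

1. **Entropy Doubling (Section III A):** We prove the inequality in the abstract. It implies that, under the bounded-mean and proportional-dimension hypotheses of Ref. [6], a nonvanishing variance requires $C^2=\Omega(\log N)$. Hence no choice of ridge gives both a peak and a diverging concentration exponent under those hypotheses.
2. **Limiting Spectrum and Test Risk (Sections III B and III C):** We then drop those two hypotheses and assume $C\to0$. On the exponential scale, the spectrum of $\Sigma$ is that of $\bar\rho\otimes\bar\rho$. This restricts the positions and heights of the peaks of the DE. For $\lambda$ of order $1/N$ and an isotropic teacher, it determines the true expected risk away from those positions.
3. **Extremal Examples (Section IV):** The tensor product ansatz of Ref. [6] at small angles attains the leading constant of $\delta(C)$. Explicit polynomial-size circuits realize every permitted limiting spectrum.

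The proof integrates a Fisher-information inequality along a heat flow. This strategy goes back to Stam [13] and has a quantum version due to König and Smith [14]. Upgrading variance bounds to entropy bounds along a localization process is an idea of Refs. [15, 16], and Ref. [17] is a recent classical relative. The integral representation of the Kubo–Mori metric is standard [18]. The new step is a comparison between the Fisher information of one copy and that of two copies (Lemmas B.2–B.4).

Section II fixes the model, Section III states the results, Section IV gives the examples, and Section V concludes. The appendices contain a table of notations and the remaining proofs.

## II. Problem Setup

Section II A describes the data, Section II B identifies the kernel spectrum with that of a two-copy state, and Section II C recalls the risk and its DE.

### A. Feature-Vector Generating Process

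We compose the data-generating map and the encoding circuit into one map $z\mapsto\rho(z)$.

**Assumption 1.** The latent vector is $z\sim\mathcal N(0,I_q)$, each $\rho(z)=|\psi(z)\rangle\langle\psi(z)|$ is a pure $n$-qubit state, and
$$\|\rho(z)-\rho(z')\|_F\le C\|z-z'\|_2\qquad\text{for all }z,z'\in\mathbb R^q.$$

The feature vector $x(z)$ lists the coefficients of $\rho(z)$ in the normalized Pauli basis. Thus $\|x\|_2=1$ and $x(z)^{\mathsf T}x(z')=\operatorname{Tr}[\rho(z)\rho(z')]$. Our $C$ is the constant $C_1$ of Assumption 1 in Ref. [6].

### B. Spectrum of the Kernel

Let $\bar\rho=\mathbb E\rho(z)$ have nonzero eigenvalues $\mu_a$. Let $\Sigma=\mathbb E[xx^{\mathsf T}]$ have nonzero eigenvalues $\xi_1\ge\dots\ge\xi_p$. Both lists sum to one, and we write $S(\bar\rho)$ and $S(\Sigma)$ for their entropies in bits.

Write $*$ for entrywise complex conjugation, and define the pure state
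$$\omega(z)=\rho(z)\otimes\rho(z)^*.$$
The vectorization of $\rho$ is $\psi\otimes\psi^*$, and it differs from $x$ by a fixed unitary. Hence $\Sigma$ has the same spectrum as $\mathbb E\omega$. This is a separable state with marginals $\bar\rho$ and $\bar\rho^*$, so Ref. [8] and subadditivity give
$$S(\bar\rho)\le S(\Sigma)\le2S(\bar\rho).\tag{1}$$

### C. Test Risk and Its Deterministic Equivalent

We observe $N$ independent samples $y_i=\theta_*^{\mathsf T}x_i+\varepsilon_i$, with independent centered noise of fixed variance $\sigma^2$. We minimize $N^{-1}\sum_i(y_i-\theta^{\mathsf T}x_i)^2+\lambda\|\theta\|_2^2$, where $\lambda>0$. With $\hat\Sigma=N^{-1}\sum_ix_ix_i^{\mathsf T}$, the test risk is $\mathcal B+\mathcal V+\sigma^2$, where
$$\mathcal B=\lambda^2\|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\theta_*\|_2^2,\qquad \mathcal V=\frac{\sigma^2}{N}\operatorname{Tr}[\Sigma\hat\Sigma(\hat\Sigma+\lambda)^{-2}].$$
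An *isotropic teacher* is a random $\theta_*$, independent of the inputs and the noise, with $\mathbb E[\theta_*\theta_*^{\mathsf T}]=I$. The synthetic teacher of Ref. [6], rescaled to unit signal power, is an example.

The DE of the variance in Ref. [6] is $\mathcal V^{\rm DE}=\sigma^2\eta/(1-\eta)$, where $\kappa>\lambda$ and $\eta$ are defined by
$$N\kappa=N\lambda+\sum_j\frac{\kappa\,\xi_j}{\xi_j+\kappa},\qquad \eta=\frac1N\sum_j\frac{\xi_j^2}{(\xi_j+\kappa)^2}.\tag{2}$$
Since $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$, and $\operatorname{Tr}\Sigma=1$,
$$\mathcal V\le\frac{\sigma^2}{4N\lambda},\qquad \eta\le\frac1{4N\lambda}.\tag{3}$$
This is why a peak requires $N\lambda=O(1)$.

## III. Spectral Analysis of Concentrated Quantum Kernels

Section III A gives the entropy inequality, Section III B the limiting spectrum, and Section III C the consequences for the risk.

### A. Entropy Doubling

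Let $\delta(C)$ be the smallest number such that
$$S(\Sigma)\ge(2-\delta(C))\,S(\bar\rho)\tag{4}$$
for all $n$, all $q$, and all maps satisfying Assumption 1 with constant $C$. Define $\delta_{\rm rk}(C)$ in the same way, with $\log_2p$ in place of $S(\Sigma)$. Since $\log_2p\ge S(\Sigma)$, we have $\delta_{\rm rk}\le\delta$.

**Theorem 1 (Entropy Doubling).**

(i) For every $C>0$,
$$\delta(C)\le1-\frac1{9(1+2C^2)}.$$

(ii) As $C\to0$,
$$\delta(C)=\frac{1+o(1)}{\log_2(1/C)}\qquad\text{and}\qquad\delta_{\rm rk}(C)=\frac{1+o(1)}{\log_2(1/C)}.$$

The upper bounds are proved in Appendix B and the lower bounds in Section IV.

The deficit $2S(\bar\rho)-S(\Sigma)$ is the quantum mutual information between the two halves of $\mathbb E\omega$. For small $C$, the Poincaré inequality shows that any two local observables are weakly correlated. The theorem controls all the correlations together, with no loss in the dimension. To obtain it, we reveal $z$ gradually along a Brownian path and apply the Poincaré inequality at every instant.

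**Corollary 1 (Sample Lower Bound).** Under Assumption 1, let $N<4^n$. For an isotropic teacher, any training inputs and any $\lambda>0$,
$$\mathbb E_{\theta_*}\mathcal B\ \ge\ \sum_{j>N}\xi_j\ \ge\ \frac{(2-\delta(C))S(\bar\rho)-\log_2N-1}{2n-\log_2N}.$$

*Proof.* The first inequality is classical [19]. The estimator lies in the span of the $x_i$. If $\Pi$ projects onto the image of that span under $\Sigma^{1/2}$, then $\mathbb E_{\theta_*}\mathcal B\ge\operatorname{Tr}[(I-\Pi)\Sigma]\ge\sum_{j>N}\xi_j$. Call the last sum $\zeta$. Splitting the spectrum at index $N$ gives $S(\Sigma)\le1+(1-\zeta)\log_2N+2n\zeta$. Now apply Eq. (4). ∎

Reference [6] also assumes that $p=O(N)$ and that the features have bounded mean. For the features $x/\sqrt\lambda$, the latter condition reads $\operatorname{Tr}\bar\rho^2=O(\lambda)$.

**Corollary 2 (Limit of the Concentration Argument).** Consider a sequence of models satisfying Assumption 1, with $N\to\infty$, $p=O(N)$ and $\operatorname{Tr}\bar\rho^2=O(\lambda)$. If $\mathbb E\mathcal V$ or $\mathcal V^{\rm DE}$ is bounded away from zero, then $C^2=\Omega(\log N)$ and $N\lambda/C^2\to0$.

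*Proof.* Equation (3) gives $N\lambda=O(1)$. Therefore $S(\bar\rho)\ge-\log_2\operatorname{Tr}\bar\rho^2\ge\log_2N-O(1)$. By Theorem 1(i),
$$\frac{S(\bar\rho)}{9(1+2C^2)}\le\log_2p-S(\bar\rho)\le O(1).\qquad∎$$

Centering the features might remove the need for a bounded mean. The next results therefore assume neither a bounded mean nor $p=O(N)$.

### B. The Limiting Spectrum

Consider a sequence of maps indexed by the number of qubits $n$. Let $X_n$ equal $-\log_2\mu_a$ with probability $\mu_a$, and let $Y_n$ equal $-\log_2\xi_j$ with probability $\xi_j$. Counting eigenvalues gives
$$\mathbb P(X_n>n+t)\le2^{-t},\qquad\mathbb P(Y_n>2n+t)\le2^{-t}.\tag{5}$$
Thus $X_n/n$ always has subsequential limits in law, and they are supported on $[0,1]$.

**Assumption 2.** Assumption 1 holds with $C=C_n\to0$, and $X_n/n$ converges in law to $\nu$.

**Theorem 2 (Convolution-Square Law).** Under Assumption 2, $Y_n/n$ converges in law to $\nu*\nu$. Conversely, every probability measure $\nu$ on $[0,1]$ arises in Assumption 2 from circuits with $\mathrm{poly}(n)$ gates and $\mathrm{poly}(n)$ Gaussian inputs.

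The first statement is proved in Appendix C and the second in Section IV C.

### C. Consequences for the Test Risk

Define
$$A(\alpha)=(\nu*\nu)(\{\alpha\}),\qquad T(\alpha)=(\nu*\nu)((\alpha,\infty)).$$

**Theorem 3 (Peaks and Learning Curve).** Under Assumption 2, let $N\to\infty$ with $n^{-1}\log_2N\to\alpha\in[0,\infty)$ and $N\lambda\to\tau\in[0,\infty)$.

(i) If $\tau+T(\alpha)>0$, then
$$\limsup_{n\to\infty}\mathcal V^{\rm DE}\le\frac{\sigma^2}2\left(\sqrt{1+\frac{A(\alpha)}{\tau+T(\alpha)}}-1\right).\tag{6}$$

(ii) If $\tau>0$ and $A(\alpha)=0$, the true variance satisfies $\mathbb E\mathcal V\to0$. For an isotropic teacher, the true expected test risk converges to $\sigma^2+T(\alpha)$.

**Corollary 3 (Nearly Maximal Mean Entropy).** Suppose that Assumption 1 holds with $C_n\to0$ and that $S(\bar\rho)=(1-o(1))n$. Fix $\epsilon>0$, and let $N\to\infty$ with $N\le2^{(2-\epsilon)n}$. Then, uniformly in $\lambda>0$, we have $\mathcal V^{\rm DE}\to0$, and $\mathbb E\mathcal B\ge1-o(1)$ for an isotropic teacher. If $N\lambda\to\tau\in(0,\infty)$, then also $\mathbb E\mathcal V\to0$.

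Appendix D contains both proofs. The following remarks are under Assumption 2.

*Position of the peaks:* The atoms of $\nu*\nu$ are the sums of two atoms of $\nu$. For $\tau>0$, these are the only exponents $\alpha$ at which the variance can stay positive. Even for $\tau=0$, the DE stays bounded whenever $\alpha<2\max\operatorname{supp}\nu$.

*Shape of the learning curve:* The excess risk in Theorem 3(ii) is the tail of a sum of two independent, identically distributed variables. For example, it can be a staircase with one step or three steps, but never with exactly two.

## IV. Extremal Examples

### A. Tensor Product Ansatz at Small Angles

Apply $R_X(\vartheta_j)$ to qubit $j$ of $|0\rangle^{\otimes n}$, with $\vartheta_j=\sqrt2\,Cz_j$. Each $\partial_j\rho$ has Frobenius norm $C$. These derivatives are mutually orthogonal, because $\operatorname{Tr}[\rho_j\,\partial_j\rho_j]=0$ for each single-qubit factor $\rho_j$. Hence the Lipschitz constant is $C$ for every $n$.

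For one qubit, $\bar\rho$ has eigenvalues $(1\pm e^{-C^2})/2$. The nonzero features are $(1,-\sin\vartheta,\cos\vartheta)/\sqrt2$. The sine gives $\Sigma$ the eigenvalue $(1-e^{-4C^2})/4=C^2+O(C^4)$. The remaining $2\times2$ block has determinant $\operatorname{Var}(\cos\vartheta)/4=O(C^4)$. Entropies add over qubits, so up to errors $O(nC^4\log(1/C))$,
$$S(\bar\rho)=\frac{nC^2}2\log_2\frac{2e}{C^2},\qquad S(\Sigma)=nC^2\log_2\frac e{C^2}.$$
Their ratio is
$$\frac{S(\Sigma)}{S(\bar\rho)}=2-\frac2{\log_2(2e/C^2)}+O(C^2).$$
This proves the lower bound on $\delta$ in Theorem 1(ii).

By the law of large numbers, $X_n/n$ and $Y_n/n$ converge to the two single-qubit entropies. Thus Theorem 2 fails if $C$ is held at an arbitrarily small positive constant.

### B. Real Symmetric Powers

The preceding example has $p=3^n$, so the rank needs a different one. Fix $r\ge1$ and put $m=\lceil8r/C^2\rceil$. For $z\in\mathbb R^m$, let $w=z/\sqrt m$ and
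$$v=(v_0,v_1,\dots,v_m)=\frac{(1-\|w\|^2,\ 2w)}{1+\|w\|^2},\qquad\psi=v^{\otimes r},$$
embedded in sufficiently many qubits. The map $w\mapsto v$ is inverse stereographic projection, which is $2$-Lipschitz. Since $\|\partial\rho\|_F^2=2r\|\partial v\|^2$ in every direction, Assumption 1 holds.

The entries of $\rho$ are monomials of degree $2r$ in $v$. Hence, as $C\to0$,
$$\log_2p\le\log_2\binom{m+2r}{2r}=2r\log_2m-\log_2(2r)!+o(1).$$

For an $r$-subset $I\subset\{1,\dots,m\}$, let $e_I$ be the normalized symmetrization of $\bigotimes_{i\in I}e_i$. By symmetry under sign changes and permutations of $z$, the $e_I$ are eigenvectors of $\bar\rho$ with a common eigenvalue. Their total weight $W$ is the probability that $r$ conditionally independent draws from the distribution $(v_i^2)_i$ are distinct and nonzero. Therefore
$$1-W\le r\,\mathbb Ev_0^2+\binom r2\sum_{i\ge1}\mathbb Ev_i^4\le\frac{2r+24r^2}m,$$
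and
$$S(\bar\rho)\ge W\log_2\binom mr=r\log_2m-\log_2r!-o(1).$$
Using $\log_2m=(2+o(1))\log_2(1/C)$, we obtain
$$\liminf_{C\to0}\ \delta_{\rm rk}(C)\log_2(1/C)\ \ge\ \frac1{2r}\log_2\binom{2r}r.$$
The right side tends to $1$ as $r\to\infty$. This proves the lower bound on $\delta_{\rm rk}$.

### C. Diagonal Circuits

We use a small-angle variant of the diagonal circuits that generate approximate state designs [20]. For $k\ge4$, let $\mathcal A_k$ consist of the subsets of $\{1,\dots,k\}$ of size $2$, $3$ or $4$. Put $\chi_a(u)=(-1)^{\sum_{i\in a}u_i}$ and $b_k^2=3k/((k-2)(k-3))$, and define
$$|\psi_k(z)\rangle=2^{-k/2}\sum_{u\in\{0,1\}^k}\exp\Big(ib_k\sum_{a\in\mathcal A_k}z_a\chi_a(u)\Big)|u\rangle.$$
This state is prepared by Hadamard gates and $O(k^4)$ Pauli-$Z$ string rotations. The characters $\chi_a$ are orthonormal, so $\psi_k$ is $b_k$-Lipschitz. Hence Assumption 1 holds with $C^2=2b_k^2=O(1/k)$.

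*Spectrum:* For bit strings $u,v,u',v'$, put $g=\mathbf 1_u-\mathbf 1_v-\mathbf 1_{u'}+\mathbf 1_{v'}$ and $\hat g(a)=\sum_sg(s)\chi_a(s)$. Then
$$\langle uv|\mathbb E\omega|u'v'\rangle=4^{-k}\exp\Big(-\frac{b_k^2}2\sum_{a\in\mathcal A_k}\hat g(a)^2\Big).$$
Suppose that $g\ne0$. Its support has at most four points. Split the support along a coordinate on which it is not constant, keep the smaller part, and repeat if necessary. This gives two coordinates $i,j$ that distinguish one support point from all the others.

For each pair $P$ disjoint from $\{i,j\}$, the marginal of $g\chi_P$ on these two coordinates is then nonzero. Hence $\hat g(P\cup I)\ne0$ for some $I\subset\{i,j\}$. As $\hat g$ takes even values, $\sum_a\hat g(a)^2\ge4\binom{k-2}2$, and the matrix entry is at most $4^{-k}e^{-3k}$.

The entries with $g=0$ form the matrix
$$4^{-k}\Big(\sum_{u\ne v}|uv\rangle\langle uv|+\sum_{u,u'}|uu\rangle\langle u'u'|\Big),$$
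and the remaining entries form a matrix of operator norm at most $e^{-3k}=o(4^{-k})$. The diagonal of $\rho$ is constant, so $p\le4^k-2^k+1$. By Weyl's inequality, $\Sigma$ has one eigenvalue $(1+o(1))2^{-k}$ and $4^k-2^k$ eigenvalues $(1+o(1))4^{-k}$. The same estimate with $u'=v'$ gives $\|\bar\rho-2^{-k}I\|\le e^{-3k}$.

*A peak attaining the bound:* Take $k=n$, so that $\nu$ is the point mass at $1$. Let $N\lambda\to\tau>0$ and $N/4^n\to1+\tau$. Equation (2) gives $N\kappa\to\sqrt{\tau(1+\tau)}$ and $\eta\to(\sqrt{1+\tau}+\sqrt\tau)^{-2}$. Therefore
$$\mathcal V^{\rm DE}\to\frac{\sigma^2}2\big(\sqrt{1+1/\tau}-1\big).$$
This is equality in Eq. (6) at $\alpha=2$. It also shows that the exponent $2$ in Corollary 3 is optimal.

*Arbitrary limit laws:* Given $\nu$, choose probabilities $\nu_k\ge n^{-2}$ on the integers $\sqrt n\le k\le n-\lceil\log_2n\rceil$ such that the law of $k/n$ tends to $\nu$. With independent inputs $z^{(k)}$, set
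$$|\psi\rangle=\sum_k\sqrt{\nu_k}\,|k\rangle\,|\psi_k(z^{(k)})\rangle\,|0\cdots0\rangle.$$
Controlled versions of the gates above prepare this $n$-qubit state with polynomially many gates. It satisfies Assumption 1 with $C^2=2\max_kb_k^2=O(n^{-1/2})$.

The $k$th diagonal block of $\bar\rho$ has $2^k$ eigenvalues $(1+o(1))\nu_k2^{-k}$, uniformly in $k$. The off-diagonal blocks together have operator norm at most
$$\max_k\|\mathbb E\psi_k\|^2=\max_ke^{-b_k^2|\mathcal A_k|}=e^{-\Omega(n^{3/2})},$$
which is negligible compared with $n^{-2}2^{-n}$. Hence $X_n/n\to\nu$, proving the converse in Theorem 2.

## V. Conclusion

*Summary of Contributions:* For pure states that are Lipschitz functions of a Gaussian vector, the entropy of the kernel spectrum approaches twice that of the mean state as the Lipschitz constant tends to zero. We determined the optimal rate, including its leading constant. In that limit we characterized the possible spectra on the exponential scale. At ridges of order $1/N$, the mean state alone then determines the exponents at which a variance peak is possible.

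*Limitations:* Theorem 3(i) concerns the DE formula. We do not prove that this formula matches the true variance at atoms of $\nu*\nu$ or when $N\lambda\to0$. Theorems 2 and 3 resolve sample sizes only up to factors $2^{o(n)}$. Corollary 2 limits a method of proof, and the DE may still hold for circuits with large Lipschitz constants, as the experiments of Ref. [6] suggest.

*Future Directions:* We do not know the order of $1-\delta(C)$ for large $C$. It tends to zero, as Lipschitz approximations of the one-qubit encoding of $\operatorname{sign}(z)$ show, but the order $C^{-2}$ in Theorem 1(i) may not be optimal. Our proof also uses the Gaussian latent vector. It would be interesting to know whether entropy doubling holds under the more general concentration hypothesis of Ref. [4].

## Appendix A: Table of Notations

| Symbol | Description |
|---|---|
| $n,\ q,\ N$ | Numbers of qubits, latent coordinates and training samples |
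| $C$ | Lipschitz constant of $z\mapsto\rho(z)$ in Frobenius norm |
| $\bar\rho,\ \mu_a$ | Mean state and its nonzero eigenvalues |
| $\Sigma,\ \xi_j,\ p$ | Population covariance, its nonzero eigenvalues and its rank |
| $\omega$ | Two-copy state $\rho\otimes\rho^*$ |
| $X_n,\ Y_n$ | Log-spectra of $\bar\rho$ and $\Sigma$, weighted by eigenvalue |
| $\alpha,\ \tau$ | Limits of $n^{-1}\log_2N$ and $N\lambda$ |
| $A(\alpha),\ T(\alpha)$ | Atom and upper tail of $\nu*\nu$ at $\alpha$ |
| $J_\varrho(H)$ | Kubo–Mori quadratic form at the state $\varrho$ |

## Appendix B: Proof of the Upper Bounds in Theorem 1

The proof has four steps. We write both entropies as integrals of Fisher information, bound the variance of an observable, use that bound to compare two copies with one, and estimate a scalar integral.

By continuity, every $\psi(z)$ lies in the support of $\bar\rho$. We restrict the Hilbert space to that support, which changes neither entropy. For $t\in[0,1)$ and $y\in\mathbb R^q$, let $\mathbb E_t$ denote expectation over $z\sim\mathcal N(y,(1-t)I_q)$, and put
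$$\rho_t(y)=\mathbb E_t\rho(z),\qquad\omega_t(y)=\mathbb E_t\omega(z).$$
Nondegenerate Gaussian measures have the same null sets, so $\rho_t(y)$ is positive definite.

### 1. Entropy as integrated Fisher information

For a state $\varrho$ with eigenvalues $\pi_a$, and a Hermitian matrix $H$ written in an eigenbasis of $\varrho$, define
$$J_\varrho(H)=\int_0^1\sum_{a,b}\frac{|H_{ab}|^2}{s\pi_a+(1-s)\pi_b}\,ds\in[0,\infty].$$
Terms with $H_{ab}=0$ are omitted.

**Lemma B.1.** If $(B_t)$ is a standard Brownian motion in $\mathbb R^q$, then
$$(\ln2)\,S(\bar\rho)=\frac12\int_0^1\sum_{i=1}^q\mathbb E\,J_{\rho_t(B_t)}\big(\partial_i\rho_t(B_t)\big)\,dt.$$
The same identity holds with $S(\Sigma)$ and $\omega_t$ in place of $S(\bar\rho)$ and $\rho_t$.

*Proof.* The process $M_t=\rho_t(B_t)$ is a continuous martingale from $M_0=\bar\rho$ to the pure state $M_1=\rho(B_1)$. It satisfies $dM_t=\sum_i\partial_i\rho_t(B_t)\,dB_t^i$, with bounded coefficients.

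For $\epsilon>0$, the function $F_\epsilon(\varrho)=\operatorname{Tr}[(\varrho+\epsilon)\ln(\varrho+\epsilon)]$ is smooth near the compact set of states. Its second derivative in direction $H$ is
$$\sum_{a,b}|H_{ab}|^2\,\frac{\ln(\pi_a+\epsilon)-\ln(\pi_b+\epsilon)}{\pi_a-\pi_b}=J_{\varrho+\epsilon}(H),$$
where the quotient is $1/(\pi_a+\epsilon)$ if $\pi_a=\pi_b$. Itô's formula gives
$$\mathbb EF_\epsilon(M_1)-F_\epsilon(M_0)=\frac12\int_0^1\sum_i\mathbb E\,J_{M_t+\epsilon}\big(\partial_i\rho_t(B_t)\big)\,dt.$$
As $\epsilon\downarrow0$, the left side tends to $(\ln2)S(\bar\rho)$, and the right side converges by monotone convergence. The map $\omega$ is also Lipschitz and takes pure values, and $S(\mathbb E\omega)=S(\Sigma)$. So the same proof applies to it. ∎

### 2. Variance of an observable

Fix $t$ and $y$. Let $\pi_a>0$ be the eigenvalues of $\rho_t=\rho_t(y)$, and take matrix entries in its eigenbasis. For a complex matrix $L$, write
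$$f_L(z)=\operatorname{Tr}[\rho(z)L],\qquad\operatorname{Var}_tf_L=\mathbb E_t|f_L-\mathbb E_tf_L|^2.$$
Put $\gamma=C^2/(1+2C^2)$. For positive weights $w=(w_1,w_2,w_3)$ with sum one, define
$$h_w(\pi,\pi')=\left(\frac{w_1}{\pi}+\frac{w_2}{\pi'}+\frac{w_3}{\gamma(\pi+\pi')}\right)^{-1}.$$

**Lemma B.2.** For every complex matrix $L$,
$$\operatorname{Var}_tf_L\le\gamma\sum_{a,b}(\pi_a+\pi_b)|L_{ab}|^2\tag{B1}$$
and
$$\operatorname{Var}_tf_L\le\sum_{a,b}h_w(\pi_a,\pi_b)|L_{ab}|^2.\tag{B2}$$

*Proof.* Put $Q=I-\rho$. The map $\rho$ is differentiable almost everywhere, and differentiating $\rho^2=\rho$ gives $\rho(\partial\rho)\rho=Q(\partial\rho)Q=0$. For Hermitian $L$, it follows that
$$\|\nabla f_L\|^2\le C^2\|\rho LQ+QL\rho\|_F^2=2C^2\big(\operatorname{Tr}[\rho L^2]-f_L^2\big).$$
For general $L=L_1+iL_2$ with $L_1,L_2$ Hermitian, adding the two bounds gives
$$\|\nabla f_L\|^2\le C^2\big(\operatorname{Tr}[\rho(LL^\dagger+L^\dagger L)]-2|f_L|^2\big).$$
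The Gaussian Poincaré inequality states that $\operatorname{Var}_tf\le(1-t)\,\mathbb E_t\|\nabla f\|^2$ for Lipschitz $f$. Since $\mathbb E_t|f_L|^2\ge\operatorname{Var}_tf_L$, we obtain
$$(1+2C^2)\operatorname{Var}_tf_L\le C^2\operatorname{Tr}[\rho_t(LL^\dagger+L^\dagger L)].$$
This is Eq. (B1).

By Cauchy–Schwarz, $|f_L|^2$ is also at most each of $\operatorname{Tr}[\rho LL^\dagger]$ and $\operatorname{Tr}[\rho L^\dagger L]$. Thus $\operatorname{Var}_tf_L\le\sum_{a,b}h^{(j)}_{ab}|L_{ab}|^2$ for each of the three choices
$$h^{(1)}_{ab}=\pi_a,\qquad h^{(2)}_{ab}=\pi_b,\qquad h^{(3)}_{ab}=\gamma(\pi_a+\pi_b).$$
Write $h_{ab}=h_w(\pi_a,\pi_b)$ and $L^{(j)}_{ab}=L_{ab}h_{ab}/h^{(j)}_{ab}$. Then $L=\sum_jw_jL^{(j)}$. Convexity of the variance gives
$$\operatorname{Var}_tf_L\le\sum_jw_j\sum_{a,b}\frac{h_{ab}^2}{h^{(j)}_{ab}}|L_{ab}|^2=\sum_{a,b}h_{ab}|L_{ab}|^2.\qquad∎$$

### 3. Fisher information of two copies

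**Lemma B.3.** Let $H=\partial_i\rho_t$ and $\hat H=\partial_i\omega_t$. For any measurable choice of weights $w(s)$,
$$J_{\omega_t}(\hat H)\ge2\sum_{a,b}|H_{ab}|^2\int_0^1\frac{ds}{s\pi_a+(1-s)\pi_b+h_{w(s)}(\pi_a,\pi_b)}.$$

*Proof.* Fix $s\in(0,1)$, and put
$$\mathcal Q_\varrho(Z)=s\operatorname{Tr}[\varrho ZZ^\dagger]+(1-s)\operatorname{Tr}[\varrho Z^\dagger Z].$$
Let $j_s$ be the integrand at $s$ in the definition of $J_{\omega_t}(\hat H)$. Completing the square entry by entry in an eigenbasis of $\omega_t$ gives, for every matrix $Z$,
$$j_s\ge2\operatorname{Re}\operatorname{Tr}[Z^\dagger\hat H]-\mathcal Q_{\omega_t}(Z).$$
This remains true when $\omega_t$ is singular.

Given $L$, let $L_0=L-\operatorname{Tr}[\rho_tL]\,I$, and choose $Z=L_0\otimes I+I\otimes L_0^*$. The partial traces of $\hat H$ are $H$ and $H^*$, and $\operatorname{Tr}H=0$. Hence
$$2\operatorname{Re}\operatorname{Tr}[Z^\dagger\hat H]=4\operatorname{Re}\operatorname{Tr}[L^\dagger H].$$
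Expanding $ZZ^\dagger$ and $Z^\dagger Z$ against the product state $\rho\otimes\rho^*$, and then averaging, gives
$$\mathcal Q_{\omega_t}(Z)=2\mathcal Q_{\rho_t}(L_0)+2\operatorname{Re}\mathbb E_t[f_{L_0}^2]\le2\mathcal Q_{\rho_t}(L)+2\operatorname{Var}_tf_L.$$
Here we used $\mathcal Q_{\rho_t}(L_0)=\mathcal Q_{\rho_t}(L)-|\operatorname{Tr}[\rho_tL]|^2$.

Let $d_{ab}$ be the denominator in the statement. By Eq. (B2),
$$j_s\ge2\sum_{a,b}\Big(2\operatorname{Re}\big(\overline{L_{ab}}\,H_{ab}\big)-d_{ab}|L_{ab}|^2\Big).$$
Take $L_{ab}=H_{ab}/d_{ab}$ and integrate over $s$. ∎

### 4. The scalar estimate

For $\pi,\pi'>0$, put $m_s=s\pi+(1-s)\pi'$ and $h_s=h_{w(s)}(\pi,\pi')$, and define
$$\Gamma(\pi,\pi')=2\int_0^1\frac{ds}{m_s+h_s}\Big/\int_0^1\frac{ds}{m_s}.$$

**Lemma B.4.** Each of the following bounds holds for all $\pi,\pi'>0$, with a choice of $w(s)$ that depends only on $C$.

(i) $\Gamma\ge1+1/(9(1+2C^2))$.

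(ii) $\Gamma\ge2-(1+o(1))/\log_2(1/C)$ as $C\to0$, uniformly in $\pi,\pi'$.

*Proof.* The ratio $\Gamma$ is invariant under a common scaling of $\pi$ and $\pi'$. For both choices of weights below, it is also symmetric in $\pi$ and $\pi'$.

(i) Take $w=(1/4,1/4,1/2)$, $\pi=e^u$ and $\pi'=e^{-u}$ with $u>0$. The case $u=0$ follows by continuity. Now $h=h_s$ does not depend on $s$, and
$$\frac1h=\frac{\cosh u}2+\frac1{4\gamma\cosh u}.$$
Therefore $h\le4e^{-u}$, and the arithmetic–geometric mean inequality gives $h\le\sqrt{2\gamma}<1$. Direct integration gives $\Gamma=1+G/u$, where
$$G=\ln\frac{e^u+h}{1+he^u}=2\operatorname{artanh}\Big(\frac{1-h}{1+h}\tanh\frac u2\Big).$$
If $u\ge4$, then $G\ge u-\ln5\ge u/2$. If $u\le4$, concavity of $\tanh$ gives
$$G\ge(1-h)\tanh\frac u2\ge\frac{1-2\gamma}2\cdot\frac{u\tanh2}4\ge\frac u{9(1+2C^2)}.$$

(ii) Put $\ell=\ln(1/C^2)$, $\epsilon=1/\ell$ and $R=e^\ell/\ell^3$, with $C$ small enough that $\epsilon<1/3$ and $R>1$. Take
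$$w(s)=\begin{cases}(\epsilon,\ 1-2\epsilon,\ \epsilon),&s\le1/2,\\(1-2\epsilon,\ \epsilon,\ \epsilon),&s>1/2.\end{cases}$$
Normalize so that $\pi\ge\pi'=1$.

If $\pi\le R$, then $h_s\le2C^2R/\epsilon=2/\ell^2$ and $m_s\ge1$. Hence $\Gamma\ge2-4/\ell^2$.

If $\pi>R$, use $h_s\le(1-2\epsilon)^{-1}$ for $s\le1/2$ and $h_s\le1/\epsilon$ for $s>1/2$. The substitution $u=m_s$ gives
$$
\begin{aligned}
(\pi-1)\int_0^1\Big(\frac1{m_s}-\frac1{m_s+h_s}\Big)ds
&\le\int_1^\infty\Big(\frac1u-\frac1{u+(1-2\epsilon)^{-1}}\Big)du+\int_{\pi/2}^\infty\frac{du}{\epsilon u^2}\\
&\le\ln\Big(1+\frac1{1-2\epsilon}\Big)+\frac2{\epsilon R}=\ln2+o(1).
\end{aligned}
$$
On the other hand, $(\pi-1)\int_0^1ds/m_s=\ln\pi\ge\ell-3\ln\ell$. Thus $\Gamma\ge2-(2\ln2+o(1))/\ell$ in both cases. Finally, $2\ln2/\ell=1/\log_2(1/C)$. ∎

Lemma B.3 gives $J_{\omega_t}(\partial_i\omega_t)\ge(\inf\Gamma)\,J_{\rho_t}(\partial_i\rho_t)$ for every $t$, $y$ and $i$. Lemma B.1 then gives $S(\Sigma)\ge(\inf\Gamma)\,S(\bar\rho)$. Together with Lemma B.4, this proves both upper bounds in Theorem 1. ∎

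## Appendix C: Proof of the Convolution-Square Law

We compare $Y_n$ with the outcome of a product measurement on $\mathbb E\omega$. As in Appendix B, restrict to the support of $\bar\rho$, and let $|a\rangle$ be an eigenbasis of $\bar\rho$. Draw a pair $(a,b)$ with probability
$$\mathbb E\big[\langle a|\rho(z)|a\rangle\langle b|\rho(z)|b\rangle\big],$$
and put $Z_n=-\log_2(\mu_a\mu_b)$. These probabilities are the diagonal entries of $\mathbb E\omega$ in the basis $|a\rangle\otimes|b\rangle^*$.

*Step 1: the limit of $Z_n/n$.* Fix $u\in\mathbb R$, and let $L=\exp(-iu\,n^{-1}\log_2\bar\rho)$, which is unitary. The characteristic functions of $X_n/n$ and $Z_n/n$ at $u$ are $\mathbb Ef_L$ and $\mathbb E[f_L^2]$, respectively. Equation (B1) at $t=0$, $y=0$ gives
$$\big|\mathbb E[f_L^2]-(\mathbb Ef_L)^2\big|\le\operatorname{Var}f_L\le2C_n^2\to0.$$
Hence $Z_n/n\to\nu*\nu$ in law.

*Step 2: a one-sided comparison.* At most $2^t$ pairs satisfy $\mu_a\mu_b\ge2^{-t}$. The sum of that many diagonal entries of $\mathbb E\omega$ is at most the sum of its $\lfloor2^t\rfloor$ largest eigenvalues. Among these eigenvalues, those below $2^{-t-\sqrt n}$ contribute at most $2^{-\sqrt n}$. Therefore
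$$\mathbb P(Z_n\le t)\le\mathbb P(Y_n\le t+\sqrt n)+2^{-\sqrt n}.$$
So the distribution function of any subsequential limit of $Y_n/n$ is everywhere at least that of $\nu*\nu$.

*Step 3: equality of the means.* By Eq. (5), both $X_n/n$ and $Y_n/n$ are uniformly integrable. Equation (1) and Theorem 1 give
$$\frac{\mathbb EY_n}n=\frac{S(\Sigma)}n=\frac{2S(\bar\rho)}n+o(1)\longrightarrow2\int a\,\nu(da).$$
Every subsequential limit of $Y_n/n$ thus has the same mean as $\nu*\nu$. Two ordered distribution functions with the same finite mean coincide. ∎

## Appendix D: Derivation of the Risk Statements

Write $A=A(\alpha)$ and $T=T(\alpha)$. For $M>1$, call an eigenvalue $\xi_j$ *high* if $N\xi_j>M$, *low* if $N\xi_j<1/M$, and *middle* otherwise. Apply Theorem 2 with $M=2^{\epsilon n}$, where $\alpha\pm\epsilon$ are not atoms of $\nu*\nu$, and then let $\epsilon$ decrease to zero sufficiently slowly. This gives a sequence $M\to\infty$ for which the middle eigenvalues have total mass $A_n\to A$ and the low ones have total mass $T_n\to T$. There are at most $N/M$ high eigenvalues.

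### 1. Proof of Theorem 3(i)

Put $u=N\kappa$ and $t_j=\kappa/(\xi_j+\kappa)$. Equation (2) becomes
$$u=N\lambda+\sum_j\xi_jt_j,\qquad\eta=\frac1N\sum_j(1-t_j)^2=\frac1u\sum_j\xi_jt_j(1-t_j),$$
where the two sums for $\eta$ agree term by term.

The low eigenvalues give $u\ge T_nu/(u+1/M)$, so $u\ge T_n-1/M$. Also $u\ge N\lambda$. Since $c:=\tau+T>0$, the sequence $u$ is bounded away from zero. Consequently $t_j\to1$ uniformly over the low eigenvalues, and they contribute $o(1)$ to $\eta$. The high eigenvalues contribute at most $1/M$.

If $A=0$, the middle eigenvalues also contribute $o(1)$, and we are done. Otherwise, let $\bar t$ be the $\xi$-weighted mean of $t_j$ over the middle eigenvalues. Then $u\ge c+A\bar t-o(1)$. Concavity of $t(1-t)$ gives
$$\limsup\eta\le\max_{0\le t\le1}\frac{At(1-t)}{c+At}=\frac{\sqrt{c+A}-\sqrt c}{\sqrt{c+A}+\sqrt c}.$$
The maximum is attained where $c+At=\sqrt{c(c+A)}$. Substituting into $\sigma^2\eta/(1-\eta)$ gives Eq. (6). ∎

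### 2. Proof of Theorem 3(ii)

We split the Gram matrix into a low-rank part and a nearly diagonal part, as in Refs. [3, 21]. Only a Frobenius-norm estimate is needed here.

Give the test point the index $0$. Let $K$ be the Gram matrix of all $N+1$ points, and put $\tau_n=N\lambda$ and $G=(K+\tau_n)^{-1}$. By block inversion, the prediction at the test point is $\sum_{j\ge1}a_jy_j$ with $a_j=-G_{0j}/G_{00}$, and $\tau_n\le1/G_{00}\le1+\tau_n$. The vector $v=(1,-a)=Ge_0/G_{00}$ satisfies $v^{\mathsf T}(K+\tau_n)v=1/G_{00}$. Hence
$$\mathbb E\mathcal V=\sigma^2\,\mathbb E\|a\|^2,\qquad\mathbb E\mathcal B=\mathbb E[v^{\mathsf T}Kv]=\mathbb E\Big[\frac1{G_{00}}-\tau_n(1+\|a\|^2)\Big],\tag{D1}$$
where the second identity is for an isotropic teacher.

Let $r$ be the number of eigenvalues $\xi_j>1/N$. Since $A=0$,
$$\frac rN\le\frac1M+A_n\to0,\qquad N\sum_{j>r}\xi_j^2\le\frac1M+A_n\to0,\qquad\sum_{j>r}\xi_j\to T.$$
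Write $K=K'+K''$, where $K'$ comes from the first $r$ eigendirections of $\Sigma$. Let $\Delta$ be the diagonal part of $K''$. Independence of the samples gives
$$\mathbb E\|K''-\Delta\|_F^2=N(N+1)\sum_{j>r}\xi_j^2=o(N).$$
The matrix $G-(K''+\tau_n)^{-1}$ has rank at most $r$ and operator norm at most $1/\tau_n$. By the resolvent identity,
$$\mathbb E\|G-(\Delta+\tau_n)^{-1}\|_F^2\le\frac{2r}{\tau_n^2}+\frac2{\tau_n^4}\,\mathbb E\|K''-\Delta\|_F^2=o(N).$$
The $N+1$ points are exchangeable, so row $0$ of this difference has expected squared norm $o(1)$. Both $G_{00}$ and $(\Delta_{00}+\tau_n)^{-1}$ are at least $1/(1+\tau_n)$. It follows that $\mathbb E\|a\|^2\to0$ and
$$\mathbb E[1/G_{00}]=\tau_n+\mathbb E\Delta_{00}+o(1)\to\tau+T.$$
Equation (D1) now gives $\mathbb E\mathcal V\to0$ and $\mathbb E\mathcal B\to T$. ∎

### 3. Proof of Corollary 3

By Eq. (5), every limit law of $X_n/n$ is supported on $[0,1]$ and has mean $1$. So Assumption 2 holds with $\nu$ the point mass at $1$. After passing to a subsequence, we may assume that $n^{-1}\log_2N\to\alpha\le2-\epsilon$. Then $A(\alpha)=0$ and $T(\alpha)=1$.

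Since $\kappa$ increases with $\lambda$, the quantity $\mathcal V^{\rm DE}$ decreases with $\lambda$. Any sequence $\lambda_n$ can therefore be replaced by $\min(\lambda_n,N^{-2})$, and Theorem 3(i) with $\tau=0$ gives $\mathcal V^{\rm DE}\to0$. The bias bound follows from Corollary 1, and the last claim follows from Theorem 3(ii). ∎
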